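# Banach Spaces in Which Smooth Programs with Finitely Many Constraints Have No Isolated Locally Optimal Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapiro and Al-Khayyal remarked that their first-order condition for an isolated local solution cannot hold in an infinite-dimensional space when there are finitely many constraints. Without a constraint qualification, this is false in separable and in reflexive spaces. We prove that a much stronger statement is true in $\ell_\infty(\Gamma)$ when $|\Gamma|\ge\aleph_2$: a program with Fréchet differentiable data and fewer than $|\Gamma|$ scalar constraints has no strict local solution, and the first-order condition fails at every feasible point. The bound $|\Gamma|$ is attained. We also deduce that this space is not diffeomorphic to the complement of a point. The case $|\Gamma|=\aleph_1$ is left open.

**Key Words.** Isolated local solutions, sharp minima, nonseparable Banach spaces, finitely additive measures, removable singularities.

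## 1. Introduction

Let $X$ be a real Banach space. We study the program

$$\min\ f(x),\qquad \text{s.t. } x\in S, \tag{1}$$

with the feasible set

$$S=\{x\in X:\ g_i(x)=0,\ i\in I_0;\ \ g_i(x)\le 0,\ i\in I\setminus I_0\}. \tag{2}$$

Denote by $T_S(x)$ the contingent cone to $S$ at $x$ and by $N_S(x)\subset X^*$ its polar. For continuously differentiable $f$, Shapiro and Al-Khayyal (Ref. 1) proved that the condition

$$-Df(x_0)\in\operatorname{int}N_S(x_0) \tag{3}$$

makes $x_0$ an isolated local solution whenever $S$ is nearly convex at $x_0$. They also showed that near convexity follows from the constraint qualification of Robinson (Ref. 2). At the end of their introduction, they state a limit to this theory: in infinite dimensions, finitely many constraints cannot produce (3).

Under Robinson's qualification this is clear, since $N_S(x_0)$ then lies in the span of the derivatives $Dg_i(x_0)$. In general it is false. Let $H$ be a Hilbert space, and consider on $\mathbb R\times H$ the program

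$$\min\ t,\qquad \text{s.t. } \|u\|^2-t^2\le0,\quad -t\le0. \tag{4}$$

Its feasible set is a closed convex cone on which $\sqrt2\,t\ge\|(t,u)\|$, so (3) holds at the origin.

More generally, suppose that there is a bounded linear injection $R:X\to c_0(\Lambda)$ for some set $\Lambda$. This is so if $X$ is separable, reflexive, or the dual of a separable space. Moreover, $c_0(\Lambda)$ has an equivalent Fréchet differentiable norm $\|\cdot\|_s$ (see Ref. 3 for these facts). The function

$$\varphi(x)=\|Rx\|_s^2 \tag{5}$$

is then continuously differentiable and vanishes only at the origin. The single constraint $\varphi(x)\le0$ gives (3) for every $f$. In a separable space, one smooth convex constraint even describes an arbitrary closed convex set (Ref. 4).

Is there, then, any Banach space in which the remark holds as stated? We show that there is, and that the obstruction is not specific to (3). If $X=\ell_\infty(\Gamma)$ with $|\Gamma|\ge\aleph_2$, the data are Fréchet differentiable on $X$, and $|I|<|\Gamma|$, then every feasible point lies in an infinite-dimensional feasible affine subspace on which $f$ is constant. Hence no optimality condition of any order can yield an isolated solution. On the other hand, $|\Gamma|$ linear constraints suffice for (3). The proofs use only the usual axioms of set theory, including the axiom of choice.

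The closest earlier result known to us is of second order. Hájek (Ref. 5) showed that, for uncountable $\Gamma$, no $C^2$ function on $c_0(\Gamma)$ attains its minimum at exactly one point. His method needs a locally uniformly continuous derivative, and (5) shows that the conclusion fails on that space for $C^1$ functions. At first order, it is classical that certain spaces have no smooth norms or bump functions (Refs. 6–8). This does not exclude strict minima: $\ell_1$ and $\ell_\infty(\mathbb N)$ have no Fréchet differentiable bump function, yet both carry the function (5). We know of no earlier example of a space on which no $C^1$ function has a strict local minimum.

Throughout, differentiable means Fréchet differentiable, and continuity of the derivative is not assumed. The space $\ell_\infty(\Gamma)$ consists of the bounded real functions on $\Gamma$, with the supremum norm. For $A\subset\Gamma$, we write $1_A$ for the indicator function and $\ell_\infty(A)$ for the subspace of functions vanishing outside $A$. We put $e_\alpha=1_{\{\alpha\}}$.

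By a *measure* we mean a finite, nonnegative, finitely additive function defined on all subsets of a set. A measure is positive on at most countably many members of a disjoint family. Every $u\in\ell_\infty(\Gamma)^*$ defines a measure $|u|$, where $|u|(A)$ is the norm of the restriction of $u$ to $\ell_\infty(A)$.

## 2. Differentiable Functions on $\ell_\infty(\Gamma)$ and Nonisolated Solutions

We begin with some terminology. Let $\kappa=\omega_2$ be the first ordinal of cardinality $\aleph_2$, and identify each ordinal with the set of its predecessors. A closed unbounded subset of $\kappa$ is called a *club*. A set is *stationary* if it meets every club. The *diagonal union* of sets $A_\zeta\subset\kappa$, $\zeta<\kappa$, is

$$\nabla_\zeta A_\zeta=\{\alpha<\kappa:\ \alpha\in A_\zeta\text{ for some }\zeta<\alpha\}.$$

Let $W$ be the set of limit ordinals below $\kappa$ of countable cofinality. We use the following standard facts (Ref. 9, Chapters 8 and 9).

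- The set $W$ is stationary, and an intersection of at most $\aleph_1$ clubs is a club.
- The ordinals closed under a given map $\kappa\to\kappa$ or $\kappa\times\kappa\to\kappa$ include a club.
- A diagonal union of nonstationary sets is nonstationary. Equivalently, a function satisfying $h(\alpha)<\alpha$ on a stationary set is constant on a stationary subset (Fodor's lemma).
- There are $\aleph_3$ unbounded subsets of $\kappa$ whose pairwise intersections are bounded.

**Definition 2.1.** A *normal ideal* is a family $\mathcal I$ of subsets of $\kappa$ which contains the nonstationary sets and is closed under subsets, finite unions, and diagonal unions. We allow $\kappa\in\mathcal I$. The ideal is *saturated* if every family of sets outside $\mathcal I$ with pairwise intersections in $\mathcal I$ has at most $\aleph_2$ members.

**Remark 2.1.** A normal ideal is closed under unions of at most $\aleph_1$ sets, because such a union differs from a diagonal union by a bounded set.

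Our main result is the following.

**Theorem 2.1.** *Let $g$ be a differentiable real function on the ball $\{x\in\ell_\infty(\Gamma):\|x\|<\rho\}$, where $0<\rho\le\infty$. Let $\Gamma_j$, $j\in J$, be pairwise disjoint subsets of $\Gamma$. Then, for all but at most $\aleph_1$ indices $j$,*

$$g(z)=g(0),\qquad\text{for all } z\in\ell_\infty(\Gamma_j)\text{ with }\|z\|<\rho. \tag{6}$$

The proof rests on two lemmas. The first is a special case of a theorem of Shelah (Ref. 10, Chapter XIII). For completeness, we give his argument in a form that avoids forcing.

**Lemma 2.1 (Shelah).** *Every saturated normal ideal $\mathcal I$ contains $W$.*

**Proof.** Suppose that $W\notin\mathcal I$. Let $B_\xi$, $\xi<\omega_3$, be unbounded subsets of $\kappa$ with bounded pairwise intersections. Write each $\delta\in W$ as the union of a nondecreasing sequence of countable sets $P(\delta,i)$, $i<\omega_1$.

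For fixed $\xi$, the set $B_\xi\cap\delta$ is cofinal in $\delta$ for all $\delta$ in a club. If such a $\delta$ belongs to $W$, a countable part of $B_\xi\cap\delta$ is already cofinal, and this part lies in some $P(\delta,i)$. By Remark 2.1, there is therefore an $i<\omega_1$ such that

$$E_\xi=\{\delta\in W:\ B_\xi\cap P(\delta,i)\text{ is cofinal in }\delta\}\notin\mathcal I. \tag{7}$$

After passing to a subfamily of size $\aleph_3$, we can use the same $i$ for all $\xi$.

We claim that, for every $\eta<\omega_3$, there is a diagonal union $D_\eta$ of sets taken from $\{E_\xi:\xi\ge\eta\}$ such that

$$E_\xi\setminus D_\eta\in\mathcal I,\qquad\text{for all }\xi\ge\eta. \tag{8}$$

If not, choose recursively $\xi_\sigma\ge\eta$, $\sigma<\omega_3$, with $F_\sigma=E_{\xi_\sigma}\setminus U_\sigma\notin\mathcal I$. Here $U_0=\emptyset$, and $U_\sigma$ is the diagonal union of an enumeration, with repetitions allowed, of the sets $E_{\xi_\tau}$, $\tau<\sigma$. Each such $E_{\xi_\tau}\setminus U_\sigma$ is bounded. Hence the sets $F_\sigma$ have bounded pairwise intersections, contrary to saturation. This proves the claim.

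By (7) and (8), $D_\eta\notin\mathcal I$. By (8) and normality, $D_{\eta'}\setminus D_\eta\in\mathcal I$ whenever $\eta<\eta'$. Moreover, there is an $\eta^*$ such that

$$D_{\eta^*}\setminus D_\eta\in\mathcal I,\qquad\text{for all }\eta\ge\eta^*. \tag{9}$$

Otherwise, some increasing sequence $\eta_\sigma$, $\sigma<\omega_3$, would have all differences $D_{\eta_\sigma}\setminus D_{\eta_{\sigma+1}}$ outside $\mathcal I$, again contrary to saturation.

Each $D_\eta$ involves at most $\aleph_2$ indices $\xi$. We can thus select $\eta(j)\ge\eta^*$, $j<\omega_1$, so that the sets

$$D_{\eta(j)}=\nabla_\zeta E_{\xi(j,\zeta)}$$

involve pairwise disjoint sets of indices. By (9), their intersection $D$ is not in $\mathcal I$, and so it is stationary. For each $\gamma<\kappa$, choose $h(\gamma)<\kappa$ such that

$$B_{\xi(j,\zeta)}\cap B_{\xi(j',\zeta')}\subset h(\gamma),\qquad\text{whenever } j\ne j'\text{ and }\zeta,\zeta'<\gamma.$$

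This is possible because at most $\aleph_1$ bounded sets are involved.

Take $\delta\in D$ closed under $h$. For every $j$, there is a $\zeta_j<\delta$ with $\delta\in E_{\xi(j,\zeta_j)}$. Since $\delta$ has countable cofinality, some $\gamma<\delta$ exceeds $\zeta_j$ for uncountably many $j$. For these $j$, the sets

$$\bigl(B_{\xi(j,\zeta_j)}\cap P(\delta,i)\bigr)\setminus h(\gamma)$$

are nonempty and pairwise disjoint. This is impossible, because $P(\delta,i)$ is countable. □

The second lemma is related to a lemma of Rosenthal (Ref. 11). For uniformly bounded measures $\mu_\alpha$, that result gives one large set $A$ such that $\mu_\alpha(A\setminus\{\alpha\})$ is small for all $\alpha\in A$. We must repeat such a selection transfinitely often, so we need sets of this kind that cover almost all of $W$. The link between small families of measures and saturated ideals is familiar from work on Ulam's problem (Ref. 12).

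**Lemma 2.2.** *Let $\mu_\alpha$, $\alpha<\kappa$, be measures on $\kappa$. Then there are a club $C$ and sets $A_\zeta\subset\kappa$, $\zeta<\kappa$, with the following property: for each $\alpha\in W\cap C$, there is a $\zeta<\alpha$ such that*

$$\alpha\in A_\zeta,\qquad \mu_\alpha(A_\zeta\setminus\{\alpha\})=0. \tag{10}$$

**Proof.** Call $A$ *free* if $\mu_\alpha(A\setminus\{\alpha\})=0$ for all $\alpha\in A$. Let $\mathcal I$ consist of the sets which, apart from a nonstationary set, are contained in a diagonal union of free sets. We have to show that $W\in\mathcal I$.

The family $\mathcal I$ is a normal ideal. Indeed, suppose that $B_\eta\subset M_\eta\cup\nabla_\zeta A_{\eta,\zeta}$, with $M_\eta$ nonstationary and $A_{\eta,\zeta}$ free. Take a bijection $\pi:\kappa\times\kappa\to\kappa$ and put $A'_{\pi(\eta,\zeta)}=A_{\eta,\zeta}$. Every point of $\nabla_\eta B_\eta\setminus\nabla_\eta M_\eta$ which is closed under $\pi$ belongs to $\nabla_\zeta A'_\zeta$. Hence $\nabla_\eta B_\eta\in\mathcal I$. Closure under finite unions follows, since adding a bounded set preserves membership in $\mathcal I$.

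By Lemma 2.1, it remains to prove that $\mathcal I$ is saturated. Define $c:\kappa\to\omega_1$ recursively so that

$$\mu_\alpha(\{\beta<\alpha:\ c(\beta)=c(\alpha)\})=0. \tag{11}$$

At each step, only countably many values of $c(\alpha)$ are excluded, so the recursion can be carried out.

Since $\mathcal I$ is closed under countable unions, $\mu_\alpha$ attains its maximum over $\mathcal I$ at some set $N_\alpha\in\mathcal I$. The measure

$$\nu_\alpha(B)=\mu_\alpha(B\setminus N_\alpha)$$

then vanishes on $\mathcal I$. Put $N=\nabla_\alpha N_\alpha\in\mathcal I$.

Let $B\notin\mathcal I$. By Remark 2.1, for some $i<\omega_1$ the set $B'=(B\cap c^{-1}(i))\setminus N$ is not in $\mathcal I$. In particular, it is not free, so $\mu_\alpha(B'\setminus\{\alpha\})>0$ for some $\alpha\in B'$. The part of $B'$ below $\alpha$ is $\mu_\alpha$-null by (11). The part above $\alpha$ misses $N_\alpha$, by the definition of $N$. Therefore $\nu_\alpha(B)>0$.

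Now take a family of sets outside $\mathcal I$ with pairwise intersections in $\mathcal I$. Every member has positive measure for some $\nu_\alpha$. Each $\nu_\alpha$ vanishes on the intersections, so it is positive on at most countably many members. The family thus has at most $\aleph_2$ members. □

To prove the theorem, we take small steps in directions annihilated by derivatives, as in the classical arguments against bump functions (Refs. 7, 8). Here $\aleph_2$ paths are constructed at once, and Lemma 2.2 forces many of them to end close to one another.

**Proof of Theorem 2.1.** Suppose that (6) fails for at least $\aleph_2$ indices. Then there are disjointly supported vectors $z_\alpha$, $\alpha<\kappa$, with $g(z_\alpha)\ne g(0)$. Passing to a subfamily of the same size, we may assume that $\sup_\alpha\|z_\alpha\|<\rho$. Define

$$G(y)=g\Bigl(\sum_{\alpha<\kappa}y(\alpha)z_\alpha\Bigr),$$

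where the sum is taken coordinatewise. The function $G$ is differentiable on a neighborhood of the cube $Q=[0,1]^\kappa$ in $\ell_\infty(\kappa)$.

For $y\in Q$, let $y^\alpha$ be the vector obtained from $y$ by changing its $\alpha$th coordinate to 1, and put

$$\Delta_\alpha(y)=G(y^\alpha)-G(y).$$

Then $\Delta_\alpha(0)\ne0$, whereas $\Delta_\alpha(y)=0$ if $y(\alpha)=1$.

*Step 1: Construction of the paths.* By recursion on $\xi<\omega_1$, we construct points $y_{\alpha,\xi}\in Q$ for all $\alpha<\kappa$, a club $C_\xi$, and sets $A_{\xi,\zeta}$, $\zeta<\kappa$. We start from $y_{\alpha,0}=0$. Writing $t_{\alpha,\xi}=y_{\alpha,\xi}(\alpha)$, we require that

$$0\le y_{\alpha,\xi}(\beta)-y_{\alpha,\eta}(\beta)\le t_{\alpha,\xi}-t_{\alpha,\eta},\qquad\eta<\xi,\ \beta<\kappa, \tag{12}$$

$$|\Delta_\alpha(y_{\alpha,\xi})-\Delta_\alpha(0)|\le\tfrac12\,t_{\alpha,\xi}\,|\Delta_\alpha(0)|, \tag{13}$$

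$$y_{\alpha,\xi}\in\overline{\operatorname{span}}\,\{1_{A_{\eta,\zeta}}:\ \eta<\xi,\ \zeta<\alpha\}. \tag{14}$$

Note that (13) implies $\Delta_\alpha(y_{\alpha,\xi})\ne0$, and hence $t_{\alpha,\xi}<1$.

Suppose that the points of stage $\xi$ are given. Obtain $C_\xi$ and the sets $A_{\xi,\zeta}$ by applying Lemma 2.2 to the measures

$$\mu_\alpha=|DG(y_{\alpha,\xi})|+|DG((y_{\alpha,\xi})^\alpha)|.$$

Fix $\alpha$ and write $y=y_{\alpha,\xi}$. We say that $\alpha$ *moves* at stage $\xi$ if

$$\alpha\in W\cap C_\xi\qquad\text{and}\qquad\langle DG(y),e_\alpha\rangle=0. \tag{15}$$

If $\alpha$ does not move, put $y_{\alpha,\xi+1}=y$. If it moves, choose a set $A=A_{\xi,\zeta}$, $\zeta<\alpha$, satisfying (10). Since $(y+r1_A)^\alpha=y^\alpha+r1_{A\setminus\{\alpha\}}$, the right derivative of $r\mapsto\Delta_\alpha(y+r1_A)$ at zero equals

$$\langle DG(y^\alpha)-DG(y),1_{A\setminus\{\alpha\}}\rangle-\langle DG(y),e_\alpha\rangle .$$

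It vanishes by (10) and (15). We can therefore choose $0<r\le1-t_{\alpha,\xi}$ such that

$$|\Delta_\alpha(y+r1_A)-\Delta_\alpha(y)|\le\tfrac12\,r\,|\Delta_\alpha(0)|.$$

Put $y_{\alpha,\xi+1}=y+r1_A$. Then $t_{\alpha,\xi+1}=t_{\alpha,\xi}+r$, and (12)–(14) are preserved. The new point lies in $Q$, by (12) with $\eta=0$.

At a limit stage $\xi$, the numbers $t_{\alpha,\eta}$ converge monotonically as $\eta$ increases to $\xi$. By (12), the points $y_{\alpha,\eta}$ converge in norm. Let $y_{\alpha,\xi}$ be their limit. Properties (12)–(14) pass to the limit, because $G$ is continuous.

*Step 2: Stopping points.* The set

$$W'=W\cap\bigcap_{\xi<\omega_1}C_\xi$$

is stationary. There is no strictly increasing sequence of real numbers of length $\omega_1$, so each $\alpha\in W'$ fails to move at some stage $\xi$. Let $w_\alpha=y_{\alpha,\xi}$ be the corresponding point. By (15), $\langle DG(w_\alpha),e_\alpha\rangle\ne0$. Choose positive rational numbers $\epsilon_\alpha$ and $r_\alpha$ such that

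$$|\langle DG(w_\alpha),e_\alpha\rangle|>5\epsilon_\alpha, \tag{16}$$

$$|G(w_\alpha+h)-G(w_\alpha)-\langle DG(w_\alpha),h\rangle|\le\epsilon_\alpha\|h\|,\qquad\|h\|\le2r_\alpha. \tag{17}$$

By (14), there is a finite rational linear combination $v_\alpha$ of vectors $1_{A_{\eta,\zeta}}$, with $\eta<\omega_1$ and $\zeta<\alpha$, such that $\|v_\alpha-w_\alpha\|\le r_\alpha/2$.

*Step 3: The contradiction.* The finitely many indices $\zeta$ occurring in $v_\alpha$ lie below some $\gamma(\alpha)<\alpha$. By Fodor's lemma, $\gamma(\alpha)$ has a common value for $\aleph_2$ ordinals $\alpha\in W'$. For this value, there are at most $\aleph_1$ possible triples $(\epsilon_\alpha,r_\alpha,v_\alpha)$. Hence the triple has a common value $(\epsilon,r,v)$ on an infinite set $F\subset W'$.

Fix $\beta\in F$. For every $\alpha\in F$, we have $\|w_\alpha-w_\beta\|\le r$. Put

$$d=G(w_\alpha+re_\alpha)-G(w_\alpha).$$

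Applying (17) once at $w_\alpha$ and twice at $w_\beta$, we obtain

$$|d-r\langle DG(w_\alpha),e_\alpha\rangle|\le\epsilon r,\qquad |d-r\langle DG(w_\beta),e_\alpha\rangle|\le3\epsilon r.$$

Together with (16), this gives $|\langle DG(w_\beta),e_\alpha\rangle|>\epsilon$ for all $\alpha\in F$. But $F$ is infinite, and the sum of these numbers is at most $\|DG(w_\beta)\|$. This contradiction proves the theorem. □

We now return to program (1). Besides (2), we consider feasible sets of the form

$$S=\{x\in X:\ g(x)\in K\}, \tag{18}$$

where $g$ maps $X$ into a Banach space $Y$. In Ref. 1, $K$ is a closed convex cone. Here it may be any subset of $Y$.

**Theorem 2.2.** *Suppose that $X$ contains a subspace isomorphic to $\ell_\infty(\Gamma)$, where $|\Gamma|\ge\aleph_2$, that $f$ is differentiable on $X$, and that one of the following holds:*

*(a) $S$ is given by (2), the functions $g_i$ are differentiable on $X$, and $|I|<|\Gamma|$;*

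*(b) $S$ is given by (18), $g$ is differentiable on $X$, and $Y$ admits a bounded linear injection into some $c_0(\Lambda)$.*

*Then, for every $x_0\in S$, there is a closed subspace $L\subset X$, isomorphic to $\ell_\infty(\Gamma)$, such that $x_0+L\subset S$ and $f$ is constant on $x_0+L$. In particular, (1) has no strict local solution and no isolated local solution, and $N_S(x_0)$ has empty interior.*

**Proof.** Let $E:\ell_\infty(\Gamma)\to X$ be an isomorphic embedding. Partition $\Gamma$ into $|\Gamma|$ sets $\Gamma_j$, each of cardinality $|\Gamma|$.

In case (a), apply Theorem 2.1, with $\rho=\infty$, to the functions $z\mapsto f(x_0+Ez)$ and $z\mapsto g_i(x_0+Ez)$, $i\in I$. The total number of exceptional indices is at most $\max\{|I|,\aleph_1\}<|\Gamma|$. For any remaining index $j$, all these functions are constant on $\ell_\infty(\Gamma_j)$. Take $L=E(\ell_\infty(\Gamma_j))$.

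In case (b), formula (5) gives a differentiable function $\varphi$ on $Y$ which vanishes only at zero. Apply the same argument to $f$ and to $x\mapsto\varphi(g(x)-g(x_0))$. Then $f$ and $g$ are constant on $x_0+L$.

It follows that $x_0$ is not a strict local solution. If it is a local solution, so is every sufficiently close point of $x_0+L$. Finally, $L\subset T_S(x_0)$, so $N_S(x_0)$ lies in the annihilator of $L$, which is a proper subspace of $X^*$. □

**Remark 2.2.** The bound in (a) is exact for $X=\ell_\infty(\Gamma)$. Fix $\beta\in\Gamma$, and consider the program with $|\Gamma|$ linear constraints

$$\min\ x(\beta),\qquad\text{s.t. } x(\beta)\pm x(\alpha)\ge0,\quad\alpha\ne\beta. \tag{19}$$

Its feasible set is a closed convex cone on which $x(\beta)=\|x\|$. Thus (3) holds at the origin, which is the only local solution. Write the constraints in the form (18), with $K$ the nonnegative cone of $Y=\ell_\infty(\Gamma\setminus\{\beta\})^2$. Then $g(e_\beta)\in\operatorname{int}K$, so Robinson's qualification holds as well. This example also shows that the assumption on $Y$ in (b) cannot be dropped.

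**Remark 2.3.** If the data are differentiable only on a common neighborhood of $x_0$, the same proof with finite $\rho$ gives the conclusions near $x_0$. In particular, no differentiable function on an open subset of such a space $X$ has a strict local minimum.

**Remark 2.4.** Case (b) covers reflexive spaces $Y$ of any size. As for $X$, the theorem applies to the bidual of $\ell_\infty(\mathbb N)=C(\beta\mathbb N)$. Indeed, the atomic measures form a complemented copy of $\ell_1(\beta\mathbb N)$ in the dual, and $|\beta\mathbb N|=2^{2^{\aleph_0}}\ge\aleph_2$. For countable $\Gamma$, the theorem fails because of (5). We have not decided the case $|\Gamma|=\aleph_1$.

## 3. Removable Singularities

In a Hilbert space, the norm has a sharp minimum at the origin and is smooth elsewhere. One might hope to recover isolated solutions in $\ell_\infty(\Gamma)$ in the same way, by giving up differentiability at the solution only. The next result shows that a continuous function cannot have such a singularity.

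**Theorem 3.1.** *Let $X=\ell_\infty(\Gamma)$ with $|\Gamma|\ge\aleph_2$, let $U\subset X$ be open, and let $x_0\in U$. Then every differentiable real function $g$ on $U\setminus\{x_0\}$ extends to a differentiable function on $U$.*

**Proof.** We may assume that $x_0=0$ and that $U$ contains the open ball of radius $3\rho$ about the origin. Let $0<\|y\|<\rho$, and choose $\beta$ with $y(\beta)\ne0$. The function $z\mapsto g(y+z)$ is differentiable on the open ball of radius $2\rho$ in $\ell_\infty(\Gamma\setminus\{\beta\})$. By Theorem 2.1, applied to singletons,

$$g(y)=g(y+\rho e_\alpha) \tag{20}$$

for all but at most $\aleph_1$ indices $\alpha$.

Let $Z$ be a nonzero separable subspace of $X$. A single $\alpha$ satisfies (20) on a countable dense subset of $\{y\in Z:0<\|y\|<\rho\}$, and hence on this whole set. The right-hand side of (20) is differentiable at $y=0$. Thus the restriction of $g$ to $Z$ extends differentiably across the origin.

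Any two sequences lie in a common separable subspace. It follows that $g$ has a finite limit at the origin, which we take as $g(0)$. The directional derivative $u(h)$ of $g$ at the origin exists for every $h$. It is linear and bounded on every separable subspace, so $u\in X^*$. Finally, any sequence $h_n\to0$ lies in a separable subspace, and therefore

$$g(h_n)-g(0)-u(h_n)=o(\|h_n\|).$$

This proves differentiability at the origin. □

We conclude with a geometric consequence. Every infinite-dimensional Banach space $X$ is homeomorphic to $X\setminus\{0\}$ (Klee, Ref. 13). Bessaga (Ref. 14) proved that the two are diffeomorphic when $X$ is a Hilbert space. Dobrowolski (Ref. 15) extended this to spaces that inject linearly into some $c_0(\Lambda)$, and Azagra (Ref. 16) to spaces with a smooth norm. We show that it does not extend to all Banach spaces. The test function below is of the kind used in the study of $C^\infty$-bounding sets (Ref. 17).

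**Theorem 3.2.** *Let $X=\ell_\infty(\Gamma)$ with $|\Gamma|\ge\aleph_2$. Then no homeomorphism of $X\setminus\{0\}$ onto $X$ is differentiable.*

**Proof.** Suppose that $h$ is such a homeomorphism. Take nonzero points $y_n\to0$ and put $x_n=h(y_n)$. By Theorem 3.1, applied to $\psi\circ h$, the sequence $\psi(x_n)$ converges for every differentiable $\psi:X\to\mathbb R$. Taking $\psi\in X^*$ and using the uniform boundedness principle, we see that $x_n$ is bounded and converges coordinatewise to some $x\in X$.

The convergence is not in norm, since otherwise $y_n\to h^{-1}(x)\ne0$. After passing to a subsequence, there is thus a $\theta>0$ such that the vectors $u_n=(x_n-x)/\theta$ have norm greater than 1. Because $u_n\to0$ coordinatewise, a further subsequence and indices $\alpha_n$ can be chosen so that

$$|u_n(\alpha_n)|>1,\qquad |u_n(\alpha_j)|\le1/8,\quad j<n. \tag{21}$$

Choose $a,b\in C^\infty(\mathbb R)$ such that $a(t)=0$ for $|t|\le1/2$, $a(t)=1$ for $|t|\ge1$, $b(t)=1$ for $|t|\le1/8$, and $b(t)=0$ for $|t|\ge1/4$. Define

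$$\varphi(u)=\sum_{n=1}^\infty n\,a(u(\alpha_n))\prod_{j<n}b(u(\alpha_j)).$$

Suppose that the $n$th term is nonzero at $u$ and that a later term is nonzero at $u'$. Then $|u(\alpha_n)|>1/2$ and $|u'(\alpha_n)|<1/4$, so $\|u-u'\|>1/4$. Hence, on each ball of radius $1/8$, all terms but at most one vanish identically, and $\varphi$ is of class $C^\infty$.

By (21), $\varphi(u_n)=n$. The differentiable function $\psi(z)=\varphi((z-x)/\theta)$ is therefore unbounded along $x_n$, a contradiction. □

## References

1. SHAPIRO, A., and AL-KHAYYAL, F., *First-Order Conditions for Isolated Locally Optimal Solutions*, Journal of Optimization Theory and Applications, Vol. 77, pp. 189–196, 1993.
2. ROBINSON, S. M., *Stability Theory for Systems of Inequalities, Part 2: Differentiable Nonlinear Systems*, SIAM Journal on Numerical Analysis, Vol. 13, pp. 497–513, 1976.
3. DEVILLE, R., GODEFROY, G., and ZIZLER, V., *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, England, 1993.
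4. AZAGRA, D., and FERRERA, J., *Every Closed Convex Set Is the Set of Minimizers of Some $C^\infty$-Smooth Convex Function*, Proceedings of the American Mathematical Society, Vol. 130, pp. 3687–3692, 2002.
5. HÁJEK, P., *Smooth Functions on $c_0$*, Israel Journal of Mathematics, Vol. 104, pp. 17–27, 1998.
6. DAY, M. M., *Strict Convexity and Smoothness of Normed Spaces*, Transactions of the American Mathematical Society, Vol. 78, pp. 516–528, 1955.
7. BONIC, R., and FRAMPTON, J., *Smooth Functions on Banach Manifolds*, Journal of Mathematics and Mechanics, Vol. 15, pp. 877–898, 1966.
8. LEACH, E. B., and WHITFIELD, J. H. M., *Differentiable Functions and Rough Norms on Banach Spaces*, Proceedings of the American Mathematical Society, Vol. 33, pp. 120–126, 1972.
9. JECH, T., *Set Theory*, 3rd Edition, Springer, Berlin, Germany, 2003.
10. SHELAH, S., *Proper Forcing*, Lecture Notes in Mathematics, Vol. 940, Springer, Berlin, Germany, 1982.
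11. ROSENTHAL, H. P., *On Relatively Disjoint Families of Measures, with Some Applications to Banach Space Theory*, Studia Mathematica, Vol. 37, pp. 13–36, 1970.
12. TAYLOR, A. D., *On Saturated Sets of Ideals and Ulam's Problem*, Fundamenta Mathematicae, Vol. 109, pp. 37–53, 1980.
13. KLEE, V. L., *A Note on Topological Properties of Normed Linear Spaces*, Proceedings of the American Mathematical Society, Vol. 7, pp. 673–674, 1956.
14. BESSAGA, C., *Every Infinite-Dimensional Hilbert Space Is Diffeomorphic with Its Unit Sphere*, Bulletin de l'Académie Polonaise des Sciences, Vol. 14, pp. 27–31, 1966.
15. DOBROWOLSKI, T., *Smooth and R-Analytic Negligibility of Subsets and Extension of Homeomorphisms in Banach Spaces*, Studia Mathematica, Vol. 65, pp. 115–139, 1979.
16. AZAGRA, D., *Diffeomorphisms between Spheres and Hyperplanes in Infinite-Dimensional Banach Spaces*, Studia Mathematica, Vol. 125, pp. 179–186, 1997.
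17. BISTRÖM, P., and JARAMILLO, J. A., *$C^\infty$-Bounding Sets and Compactness*, Mathematica Scandinavica, Vol. 75, pp. 82–86, 1994.
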